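# Estimating a common copula from K samples with unknown margins: the exact minimax risk and its jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $K$ independent samples of size $n$ in dimension $p\ge2$. They share a copula, but each has its own unknown continuous margins. The copula density is assumed bounded, with Legendre coefficients in an ellipsoid of smoothness $s>p/2$. We find the order of the minimax squared $L^2$ risk for all $n$ and $K$. When $K=n^{\kappa+o(1)}$ with $\kappa>s-1+p/2$, we find the risk up to a factor $1+o(1)$, except at $\kappa=2s-2+p/2$. At this value the asymptotic constant jumps down. Beyond it, no sum of rank statistics of the separate samples is asymptotically minimax. The minimax risk is attained by first learning a small subspace that nearly contains the density.

## 1. Introduction and motivations

Copulas allow dependence to be compared and pooled across populations with different margins, such as portfolios, age groups or laboratory batches. When these margins are unknown, each sample has to be ranked separately. The number of nuisance functions then grows with the number of samples, as in the problem of Neyman and Scott [10].

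For a single sample, minimax estimation of the copula density has been studied with wavelets [2] and with Legendre polynomials [11].

For two samples, Rémillard and Scaillet [14] test whether the copulas are equal. Ngounou Bakam and Pommeret [12] treat any fixed number $K$ of samples by comparing Legendre coefficients, called copula coefficients, in order of total degree. Lyu and Belalia [9] name the case of many populations as a direction for research.

The copula coefficients determine the copula. We ask up to which degree they can be recovered from $K$ separate sets of $n$ ranks. We consider independent samples and bounded densities in a Legendre ellipsoid of smoothness $s>p/2$ and size $Q$. If $K=n^{\kappa+o(1)}$, we prove that the minimax risk is asymptotic to $Q\{\tau(\kappa)\,n\log n\}^{-s}$, where

$$
\tau(\kappa)=\begin{cases}\kappa+1-s-p/2,& s-1+p/2<\kappa<2s-2+p/2,\\ \kappa+1-s,&\kappa>2s-2+p/2.\end{cases}
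$$

In the first range it is optimal to average unbiased estimates of the coefficients. In the second range every average of within-sample rank statistics is suboptimal, however nonlinear these statistics are. We also obtain the order of the risk for all $n$ and $K$.

The closest earlier results concern mixtures of $K$ binomial variables with $n$ trials. The Wasserstein rates $1/n$ and $(n\log K)^{-1/2}$ appear in [17, 19], and smooth mixing densities are treated in [8]. From [19] we take the device of bounding coefficients in the Bernstein basis. In those models the law of an observation is linear in the unknown distribution. The law of the ranks is a polynomial of degree $n$ in the copula density, and the jump comes from its quadratic term. By contrast, linear estimators attain the exact risk on Sobolev ellipsoids in classical Gaussian problems [13, 6].

Two other ideas are adapted from elsewhere. Combining second and first moments of randomly shifted signals comes from multireference alignment [1]. Band-limited functions with equal autocorrelations of high order appear in [20].

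Section 2 fixes the setting. Section 3 estimates the coefficients from one sample, and Section 4 gives the main results. Section 5 draws a consequence for tests of equality, and Section 6 concludes. The proofs are in Appendix A, and the facts on polynomials that they use are in Appendix B.

## 2. Notation and assumptions

We observe $K$ independent samples, each made of $n$ iid vectors in $\mathbb R^p$, with $p\ge2$. Put $N=nK$. All samples have the same copula density $c$. Their $Kp$ marginal distribution functions are continuous and otherwise arbitrary. Applying these functions to a sample gives unobserved vectors $U_1,\dots,U_n$ with density $c$ and with the same ranks as the data.

Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. Write $L_{\mathbf j}(u)=\prod_lL_{j_l}(u_l)$ and $\rho_{\mathbf j}=\langle c,L_{\mathbf j}\rangle$. The norm $\|\cdot\|$ of a function is its $L^2$ norm, and $\Pi_d$ is the projection onto polynomials of total degree at most $d$. Define

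$$
\Theta=\Big\{\text{copula densities }c:\ c\le M,\ \ \sum_{\mathbf j}\|\mathbf j\|_1^{2s}\rho_{\mathbf j}^2\le Q\Big\}.
$$

Thus $\|c-\Pi_dc\|^2\le Qd^{-2s}$ on $\Theta$. Throughout we assume:

**(A)** $s>p/2$, $Q>0$ and $M>1$ are fixed.

The minimax risk is

$$
\mathcal R(n,K)=\inf_{\hat c}\ \sup_{c\in\Theta,\ \text{margins}}\mathbb E\|\hat c-c\|^2,
$$

where the infimum is over all estimators based on the raw data. An estimator is *additive* if it equals $\sum_{g=1}^KT_g$, where $T_g$ is any $L^2$-valued function of the ranks of sample $g$. We write $\mathcal R_{\rm add}(n,K)$ for the minimax risk among additive estimators. Put

$$
\kappa_0=s-1+p/2,\qquad \kappa_1=2s-2+p/2,\qquad K_0=n^{\kappa_0}.
$$

The exact asymptotics use a second assumption:

**(B)** $n\to\infty$, $\ \log K/\log n\to\kappa\in(\kappa_0,\infty]$, and $\log K=o(n)$.

Constants denoted by $A$, or hidden in $\lesssim$ and $\asymp$, may depend on $p,s,Q,M$ and on fixed auxiliary parameters. They never depend on $n$, $K$ or $c$.

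## 3. One-sample case

Let $b_{m,r}(u)=\binom mr u^r(1-u)^{m-r}$. For $j\le m$, define $L^*_{m,j}$ by $L_j=\sum_{r=0}^mL^*_{m,j}(r)\,b_{m,r}$. Split a sample into folds $0,\dots,p$ of sizes $m_0,\dots,m_p$. Let $R_l(u)$ count the $U_i$ in fold $l$ whose $l$th coordinate is at most $u$, and set

$$
\hat\rho_{\mathbf j}=\frac1{m_0}\sum_{i\in\text{fold }0}\ \prod_{l=1}^pL^*_{m_l,j_l}\big(R_l(U_{i,l})\big).\tag{1}
$$

This is a rank statistic. Given $U_i$, the $p$ counts are independent binomial variables, so (1) is unbiased. We take $m_l$ roughly proportional to $j_l$, which makes the total degree govern the variance.

**Proposition 1.** *For every $\varepsilon\in(0,1]$ there is $A$ with the following property. If $1\le d\le n/A$, the fold sizes can be chosen, depending on $\mathbf j$, so that $T=\sum_{\|\mathbf j\|_1\le d}\hat\rho_{\mathbf j}L_{\mathbf j}$ satisfies*

$$
\mathbb ET=\Pi_dc,\qquad \operatorname{Var}\langle T,P\rangle\le\frac An\,e^{(1+\varepsilon)d^2/n}\|P\|^2
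$$

*for all $c\in\Theta$ and $P\in L^2$.*

## 4. $K$-sample case

Let $\bar T_d$ be the average of $T$ over the samples. With a suitable $d$, it attains the minimax order.

**Theorem 1.** *Under (A), for all $n,K\ge1$,*

$$
\mathcal R(n,K)\asymp N^{-2s/(2s+p)}+\{n\log(e+K/K_0)\}^{-s}+n^{-2s}.
$$

The first term is the rate for $N$ observations with known margins. It is attained if and only if $K=O(K_0)$. Further samples bring only a logarithmic gain, which stops when $\log K$ is of order $n$.

We next determine exactly what additive estimators can achieve.

**Theorem 2.** *Under (A) and (B), $\ \mathcal R_{\rm add}(n,K)\sim Q\{n\log(K/K_0)\}^{-s}$.*

The idea for doing better is as follows. A rank locates an observation to within about $n^{-1/2}$, and neighbouring observations have nearly the same error. Locally, each sample therefore shows a randomly shifted copy of $c$. Averaging blurs these copies, and undoing the blur inflates the variance of about $n^{p/2}$ coefficients. Products of two local statistics from the same sample reveal the span of the shifted copies, and this span is small.

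**Proposition 2.** *Assume (A), and let $\kappa'>\kappa_1$ and $\gamma>0$. There is $\zeta>0$ such that, for large $n$, the ranks of $\lceil n^{\kappa'}\rceil$ samples and an auxiliary randomization yield a subspace $\mathcal S\subset L^2$ with*

$$
\dim\mathcal S\le n^\gamma,\qquad \sup_{c\in\Theta}\mathbb E\operatorname{dist}(c,\mathcal S)^2\le n^{-s-\zeta}.
$$

The final estimator is the orthogonal projection onto $\Pi_d\mathcal S$ of $\bar T_d$, computed from the remaining samples. It leads to our main result.

**Theorem 3.** *Under (A) and (B),*

$$
\mathcal R(n,K)\sim\begin{cases}Q\,\{n\log(K/n^{s-1+p/2})\}^{-s}&\text{if }\kappa_0<\kappa<\kappa_1,\\[2pt] Q\,\{n\log(K/n^{s-1})\}^{-s}&\text{if }\kappa_1<\kappa\le\infty.\end{cases}
$$

*In particular, if $\kappa_1<\kappa<\infty$, then*

$$
\frac{\mathcal R_{\rm add}(n,K)}{\mathcal R(n,K)}\longrightarrow\Big(1+\frac p{2(\kappa-\kappa_0)}\Big)^s>1.
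$$

**Remark 1.** Take $p=s=2$. The rate with known margins holds up to $K\asymp n^2$. As $\kappa$ crosses $3$, the asymptotic constant is divided by four, while the constant for additive estimators varies continuously.

## 5. Undetectable alternatives

Now allow the copulas to differ, and consider the hypothesis $H_0:C_1=\dots=C_K$ of [12].

**Corollary 1.** *Assume (A), and consider any rank test of $H_0$ with level $\alpha$. In both statements, each sample may have either of two copula densities $c_+,c_-\in\Theta$, which do not depend on the test.*

1. *Under (B), for every $\varepsilon>0$ one can have $\|c_+-c_-\|^2\ge(4-\varepsilon)Q\{n\log(K/n^{s-1})\}^{-s}$ for large $n$, and power at most $\alpha+o(1)$.*
2. *For every $n$ one can have $\|c_+-c_-\|\gtrsim n^{-s}$, and power at most $\alpha$ for every $K$.*

## 6. Conclusion

For bounded smooth densities, we have determined how much separately ranked samples reveal about a common copula. Averaging corrected copula coefficients always attains the optimal order. Under (B), it attains the optimal constant when $\kappa<\kappa_1$, but not when $\kappa_1<\kappa<\infty$.

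We have not determined the constant at $\kappa=\kappa_1$, the constant outside (B), or the exact constant for testing. Paired samples and unbounded densities are not covered. The subspace estimator is designed for the asymptotic analysis, and we make no claim about its performance in small samples.

## Appendix A: Proofs

Write $\varphi(u)=\sqrt{u(1-u)}$. Since $s>1$, fact (L2) of Appendix B gives $\|\varphi(u_l)\partial_lc\|^2\le2Q$ on $\Theta$.

We use two published inequalities. If $(x_0,\dots,x_m)$ is uniform on the simplex and $F$ is smooth, then [15]

$$
\operatorname{Var}F\le\frac1{m+1}\,\mathbb E\Big[\sum_ix_i(\partial_iF)^2-\Big(\sum_ix_i\partial_iF\Big)^2\Big].\tag{2}
$$

Let $Z_g$ be independent centred $D\times D$ matrices, and let $\nu$ be the larger of the operator norms of $\sum\mathbb EZ_gZ_g^\top$ and $\sum\mathbb EZ_g^\top Z_g$. Then [18]

$$
\mathbb E\Big\|\sum_gZ_g\Big\|_{\rm op}\lesssim\log(2D)\Big\{\sqrt\nu+\big(\mathbb E\max_g\|Z_g\|_{\rm op}^2\big)^{1/2}\Big\}.\tag{3}
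$$

**Lemma 1.** *Let $R(u)$ count the points in $[0,u]$ among $m$ iid uniform points. Let $Y(u)=y(R(u_1),u_2,\dots,u_p)$ with $y$ deterministic and bounded. If $|g|\le M$, then*

$$
\operatorname{Var}\langle Y,g\rangle\le\frac2m\big(M^2+\|\varphi(u_1)\partial_1g\|^2\big)\,\mathbb E\|Y\|^2.
$$

*Proof.* By the inequalities of Minkowski and Cauchy–Schwarz in $(u_2,\dots,u_p)$, it suffices to treat one variable. We may assume that $g$ is a polynomial. Indeed, the polynomials $\mathcal D_kg$ of (L1) converge to $g$ in $L^2$ and increase neither $\|g\|_\infty$ nor $\|\varphi g'\|$.

Let $x_0,\dots,x_m$ be the spacings, $t_r=x_0+\dots+x_{r-1}$ and $G'=g$. Then $F=\langle Y,g\rangle=\sum_ry(r)\{G(t_{r+1})-G(t_r)\}$. For every $u\in(t_i,t_{i+1})$,

$$
\partial_iF=Y(u)g(u)+\int_u^1Yg'.
$$

The bracket in (2) is the variance of this expression for uniform $u$. Since $0\le u\wedge v-uv\le\varphi(u)\varphi(v)$, it is at most

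$$
2M^2\|Y\|^2+2\Big(\int\varphi|Yg'|\Big)^2\le2\|Y\|^2(M^2+\|\varphi g'\|^2).\qquad\blacksquare
$$

### Proof of Proposition 1

Fix a small $\delta>0$. Group the indices $\mathbf j$ into classes according to the integers $a_l=\lfloor j_l/(\delta d)\rfloor+1$. There are at most $(1+1/\delta)^p$ classes. For each class put

$$
m_l=\Big\lfloor\frac{a_l\delta n}{1+(p+1)\delta}\Big\rfloor\quad(1\le l\le p),\qquad m_0=n-\sum_{l\ge1}m_l.
$$

Since $\delta\sum a_l\le1+p\delta$, all these sizes are $\asymp n$. Moreover $j_l/(m_l+1)\le\{1+(p+1)\delta\}d/n$. If $\delta$ and $d/n$ are small enough, (L1) gives

$$
\sum_l\log\frac1{\mu_{m_l,j_l}}\le(1+\delta)\sum_l\frac{j_l(j_l+1)}{m_l+1}\le(1+\varepsilon)\frac{d^2}n+1.
$$

It suffices to consider $P=\sum P_{\mathbf j}L_{\mathbf j}$ with all indices in one class. Then $\langle T,P\rangle$ is the average over fold $0$ of the random function

$$
Y(u)=\sum_{\mathbf j}P_{\mathbf j}\prod_lL^*_{m_l,j_l}(R_l(u_l)).
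$$

Each spacing of fold $l$ has mean $1/(m_l+1)$, so (L1) gives $\mathbb E\|Y\|^2=\sum P_{\mathbf j}^2/\prod_l\mu_{m_l,j_l}$.

Given folds $1,\dots,p$, the average has mean $\langle Y,c\rangle$ and variance at most $M\|Y\|^2/m_0$. The Efron–Stein inequality over these $p$ folds, together with Lemma 1, gives $\operatorname{Var}\langle Y,c\rangle\lesssim\mathbb E\|Y\|^2/n$. $\blacksquare$

### Three lemmas for the lower bounds

The first lemma uses Ramsey's theorem, in the manner of [5].

**Lemma 2.** *Restricting to estimators based on the within-sample ranks does not change $\mathcal R(n,K)$.*

*Proof.* By projection, we may assume that $\hat c$ takes values in the compact convex set $\Theta$. For an integer array $x\in\mathbb N^{Np}$, put $f(x)=\mathbb E\hat c(x+V)$, with $V$ uniform on $[0,1)^{Np}$.

Partition $\Theta$ into finitely many cells of diameter at most $\eta$. Colour each $Np$-subset of $\mathbb N$ by the list of cells that $f$ visits over its orderings. Ramsey's theorem gives an infinite set on which, for distinct entries, the cell of $f(x)$ depends only on their order.

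Take $Kp$ consecutive groups of $B$ elements from this set. Let each margin be uniform on the union of the intervals $[a,a+1)$, with $a$ in its own group. As $B\to\infty$, ties between integer parts have vanishing probability. Without ties, the ranks determine the order of all integer parts. Hence $f$ is within $\eta$ of a rank estimator $f_0$ that does not depend on $B$ or $c$.

The averages of $c$ over cubes of side $1/B$ converge to $c$ in $L^1$. So the fractional parts become uniform and independent of the integer parts, in total variation. By Jensen's inequality, the lower limit of the risk of $\hat c$ at $c$ is at least that of $f_0$ minus $O(\eta)$. Let $\eta\to0$. $\blacksquare$

Below, $P_0$ is the law of the ranks of one sample when $c=1$, and $\chi_j$ are the polynomials of (L4). If two laws have squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, their $K$-fold products are within $\sqrt{KH^2}$ in total variation.

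**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $q>0$. There is $A$ such that, for $d\ge A$ and $\varrho\in(0,1]$,*

$$
\mathcal R(n,K)\ge\varrho\,Q\{(1+2p\varepsilon)d\}^{-2s}(1-\sqrt\omega)
$$

*with $\omega=A\varrho Nd^{-2s-p}$. If also $n\ge A$ and $d\ge\sqrt n$, one may take*

$$
\omega=A\varrho\,\frac K{K_0}\big(e^{-d^2/n}+n^{1-s}\big)+AKn^{-q}.\tag{4}
$$

*Proof.* Consider $\psi_{\mathbf j}=\prod_l\chi_{j_l}(u_l)$ with $d+2\le j_1\le(1+\varepsilon)d$ and $j_l\le\varepsilon d$ for $l\ge2$. There are $D\asymp d^p$ such functions. They are orthonormal and have total degree at most $(1+2p\varepsilon)d$. For signs $\theta_{\mathbf j}$ put

$$
c_\theta=1+b\sum_{\mathbf j}\theta_{\mathbf j}\psi_{\mathbf j},\qquad a^2=Db^2=\varrho\,Q\{(1+2p\varepsilon)d\}^{-2s}.
$$

The margins are uniform and $\|c_\theta-1\|_\infty\lesssim d^{p/2-s}$, so $c_\theta\in\Theta$.

Lemma 2 and Assouad's argument give $\mathcal R\ge a^2(1-\sqrt{KH^2})$. Here $H^2$ is the largest squared Hellinger distance between the rank laws for sign vectors $\theta,\theta'$ that differ in one place $\mathbf j$. The unobserved vectors already give $H^2\lesssim nb^2$, which proves the first claim.

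For the second claim, the rank law has density $\ell_\theta=\mathbb E_0[\prod_ic_\theta(U_i)\mid\text{ranks}]$ with respect to $P_0$. Separating the cases $\ell_\theta\ge1/2$ and $\ell_\theta<1/2$ gives

$$
H^2\le2\,\mathbb E_0(\ell_\theta-\ell_{\theta'})^2+P_0(\ell_\theta<1/2).
$$

Put $Z=\sum_i\log c_\theta(U_i)$. By Jensen's inequality, $\log\ell_\theta\ge\mathbb E_0[Z\mid\text{ranks}]$. By Bernstein's inequality, every fixed moment norm of $Z$ is $\lesssim na^2+\sqrt n\,a+d^{p/2-s}$, which is bounded by a fixed negative power of $n$. Markov's inequality with a high moment gives $P_0(\ell_\theta<1/2)\lesssim n^{-q}$.

In the Hoeffding decomposition of $\prod c_\theta(U_i)-\prod c_{\theta'}(U_i)$, the linear term is $\pm2b\sum_i\psi_{\mathbf j}(U_i)$. The remainder has second moment

$$
2(1+a^2)^n-2(1+a^2-2b^2)^n-4nb^2\lesssim nb^2\cdot na^2.
$$

Given the ranks $r_{il}$, the mean of $\sum_i\psi_{\mathbf j}(U_i)$ is $\sum_i\prod_le_l(r_{il})$, where $e_l(r)=n\langle\chi_{j_l},b_{n-1,r-1}\rangle$. These scores have average zero and mean square $\sigma_l^2=\langle\chi_{j_l},\mathcal D_{n-1}\chi_{j_l}\rangle\le1$. By (L1), $\sigma_1^2\le e^{-d^2/n}$. Under $P_0$ the $p$ rank vectors are independent uniform permutations. The sum therefore has second moment

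$$
\{n+(-1)^pn(n-1)^{1-p}\}\prod_l\sigma_l^2\le2ne^{-d^2/n}.
$$

Thus $H^2\lesssim nb^2(e^{-d^2/n}+n^{1-s})+n^{-q}$. Finally $Nb^2\lesssim\varrho K/K_0$, because $d\ge\sqrt n$. $\blacksquare$

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. There are $A\ge1$ and functions $h_k$ on $[0,1]$, for $k\ge A$, of mean zero and norm one, with the following properties. Let $\psi=\prod_{l\ge2}\chi_{j_l}(u_l)$ have total degree $d'$, and put*

$$
a=\sqrt Q\,\{(1+\varepsilon)k+d'\}^{-s},\qquad c_\pm=1\pm a\,h_k(u_1)\psi.
$$

*Then $c_\pm\in\Theta$. With $P_\pm$ their rank laws:*

1. *If $k\ge An$, then $P_+=P_-$.*
2. *If $\sqrt n\le k\le n$, then for $P=P_+$ and for $P=P_0$,*
$$
\sum\frac{(P_+-P_-)^2}P\le Ana^2\exp\Big\{-\Big(1-\frac{Ak}n\Big)\frac{k^2}n\Big\}.
$$
3. *Summing over integers $k\ge A$, we have $\sum_k\langle g,h_k\rangle^2\le A\|g\|^2$ for all $g$.*

*Proof. Construction.* Let $f_0$ be the probability density proportional to the entire function $(\cosh1-\cos x)/(1+x^2)$. Let $f$ be the convolution of $\frac12e^{-|x|}$ with $\sigma^{-1}f_0(x/\sigma)$, and let $F$ be its distribution function. Then $f$ is even, $|f'|\le f$, and $f(x)\gtrsim(1+x^2)^{-1}$. Also $f(0)\to1/2$ as $\sigma\to0$. For real $x$ and $|\operatorname{Re}z|\le1$,

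$$
|f(x+z)|\lesssim e^{|\operatorname{Im}z|/\sigma}f(x),\tag{5}
$$

since this holds for $f_0(\cdot/\sigma)$ and is preserved by convolution. Cauchy's formula gives $|f^{(r)}(x+iy)|\lesssim f(x)$ for $|y|\le1$ and fixed $r$.

For a large integer $b$, let $w(x)=(\sin x/x)^{2b}$, so that $|w(x+iy)|\le e^{2b|y|}$. Define

$$
h_k(F(x))=\alpha_kw(x)\sin(kx),
$$

where $\alpha_k\asymp1$ makes the norm one. The mean is zero by parity.

*Smoothness.* Fix an integer $q\ge s/2$. We have $d/du=f^{-1}d/dx$, and each such derivative costs at most a factor $1+x^2$ in decay. So $h_k\in C^{2q}[0,1]$ if $b>2q$. Apply the operator $\mathcal L^q$ of (L2) and keep the highest power of $k$. By the Riemann–Lebesgue lemma,

$$
k^{-4q}\|\mathcal L^qh_k\|^2\longrightarrow\frac{\int\{\varphi(F)/f\}^{4q}w^2f}{\int w^2f}\qquad(k\to\infty).
$$

As $b\to\infty$, the weight concentrates at $0$ and this ratio tends to $\{2f(0)\}^{-4q}$. Choose $\sigma$, and then $b$, so that the ratio is below $(1+\varepsilon)^{4q}$. Jensen's inequality gives $\sum_jj^{2s}\langle h_k,L_j\rangle^2\le\{(1+\varepsilon)k\}^{2s}$ for large $k$. Minkowski's inequality now shows that $c_\pm$ lies in the ellipsoid. Its margins are uniform and $\|c_\pm-1\|_\infty\lesssim k^{-s}$, so $c_\pm\in\Theta$.

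*A random shift.* For data $(x_i,v_i)\in\mathbb R\times[0,1]^{p-1}$, $i\le n$, put

$$
G^0(t)=f(t)\prod_if(x_i-t),\qquad G(t,\vartheta)=G^0(t)\prod_i\{1+a\alpha_kw(x_i-t)\sin(kx_i+\vartheta)\psi(v_i)\}.
$$

The densities $p_+=\int G(t,-kt)\,dt$, $\ p_-=\int G(t,\pi-kt)\,dt$ and $p_0=\int G^0(t)\,dt$ describe samples whose first margin is shifted by a random $t$. They induce the rank laws $P_+$, $P_-$ and $P_0$. By data processing, it suffices to prove 1 and 2 for these densities.

Expand $G=\sum_{|m|\le n}G_m(t)e^{im\vartheta}$. Then

$$
p_+-p_-=2\sum_{m\text{ odd}}I_m,\qquad I_m=\int G_m(t)e^{-imkt}\,dt.
$$

By (5), for any $y>0$ we can move the contour to $t_m=t-iy\operatorname{sign}m$. This gives

$$
|I_m|\le e^{-|m|ky}\int|G_m(t_m)|\,dt.\tag{6}
$$

Put $B=1/\sigma+2b$. The integral of (6) over the data is at most $e^{-ky}(Ae^{By})^{n+1}$. If $k>B(n+1)$, letting $y\to\infty$ proves 1.

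For 2, take $y=k/n\le1$. Taylor's formula, with $\int f''=0$ and $\int f'^2/f\le1$, gives

$$
\Omega:=\int\frac{|f(x+iy)|^2}{f(x)}\,dx=1+y^2\int\frac{f'^2}f+O(y^3)\le e^{y^2+O(y^3)}.
$$

Let $\pi(t)$ be $G(t,-kt)$ or $G^0(t)$, according to the denominator $p_+$ or $p_0$. Apply Cauchy–Schwarz in (6) with weight $\pi(t)$. For $m\neq0$, $G_m$ is also a Fourier coefficient of $G-G^0$. Hence

$$
\frac{|I_m|^2}{\int\pi(t)\,dt}\le e^{-2|m|ky}\ \operatorname*{mean}_{\vartheta}\int\frac{|G(t_m,\vartheta)-G^0(t_m)|^2}{\pi(t)}\,dt.
$$

For fixed $t$ and $\vartheta$, the integral of the last fraction over the data has the form

$$
\frac{|f(t_m)|^2}{f(t)}\,\Omega^n\ \mathbb E\,\frac{|\prod_i(1+aX_i)-1|^2}{\prod_i(1+aX_i')}.
$$

Here the pairs $(X_i,X_i')$ are iid and bounded, and $X_i'$ is real. They are centred because $\psi$ has mean zero. Expanding the square writes the expectation as $z_1^n-2\operatorname{Re}z_2^n+z_3^n$, with each $z_r=1+O(a^2)$. Since $na^2\lesssim1$, this is $O(na^2)$.

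The weighted squared norm of $I_m$ is therefore $\lesssim na^2\Omega^{n+1}e^{-2|m|k^2/n}$. As $k^2\ge n$, the triangle inequality over $m$ proves 2.

For 3, the numbers $\langle g,h_k\rangle/\alpha_k$ are proportional to the sine coefficients of the $2\pi$-periodization of $g(F)wf$. The periodization of $w^2f$ is bounded. Cauchy–Schwarz and Bessel's inequality finish the proof. $\blacksquare$

Since $\|c_+-c_-\|=2a$, Lemma 2 and the two-point argument give

$$
\mathcal R(n,K)\ge a^2\Big[1-\Big\{K\sum\frac{(P_+-P_-)^2}{P_+}\Big\}^{1/2}\Big].\tag{7}
$$

Whenever we use (7), we take all $j_l=5$.

### Proof of Theorem 1

There are at most $(2d)^p$ coefficients of total degree at most $d$. Proposition 1 therefore gives

$$
\mathbb E\|\bar T_d-c\|^2\le d^{-2s}\Big\{Q+A\Big(\frac{d^2}n\Big)^{s+p/2}e^{(1+\varepsilon)d^2/n}\,\frac{K_0}K\Big\}.\tag{8}
$$

Take $\varepsilon=1$. If $K\le K_0$, choose $d=N^{1/(2s+p)}\le\sqrt n$. Otherwise choose $d=\min\{\frac12\sqrt{n\log(e+K/K_0)},\,n/A\}$. In both cases the braces in (8) are bounded. This proves the upper bound for large $n$. For bounded $n$, use $\hat c=1$.

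The first part of Lemma 3, with $d=AN^{1/(2s+p)}$ and small $\varrho$, gives $\mathcal R\gtrsim N^{-2s/(2s+p)}$. Lemma 4(1) with $k=An$ and (7) give $\mathcal R\gtrsim n^{-2s}$. These bounds suffice if $K\le K_0$ or if $n$ is bounded.

If $K_0\le K\le K_0n^{(s-1)/2}$, use (4) with $d^2=n\log(eK/K_0)$, large $q$ and small $\varrho$. This gives the middle term.

For larger $K$ we have $\log(e+K/K_0)\asymp\log K$. If $\log K\le n/(16A^2)$, apply (7) and Lemma 4(2) with $k^2=4n\log K$. Otherwise the middle term is $\lesssim n^{-2s}$. $\blacksquare$

### Proof of Theorem 2

For the upper bound, take $d^2=(1-2\varepsilon)n\log(K/K_0)$ in (8). By (B), $d=o(n)$ and the braces tend to $Q$. Then let $\varepsilon\to0$.

For the lower bound, take $d^2=(1+\varepsilon)n\log(K/K_0)$. Let $\hat c=\sum T_g$ be additive. We may assume that its maximal risk is at most $Qd^{-2s}$.

Consider the functions $e=h_k\psi$ of Lemma 4, with integers $k\in[d,(1+\varepsilon)d]$ and $j_l\le\varepsilon d$. There are $\asymp d^p$ of them. Under $c=1$, Lemma 4(3) gives $\sum_e\operatorname{Var}_0\langle\hat c,e\rangle\lesssim d^{-2s}$. So one of them satisfies $\operatorname{Var}_0\langle\hat c,e\rangle\lesssim d^{-2s-p}$.

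Let $c_\pm=1\pm ae$ for this function. Apply Cauchy–Schwarz within each sample, and then over the samples. With Lemma 4(2), this gives

$$
|\mathbb E_+\langle\hat c,e\rangle-\mathbb E_-\langle\hat c,e\rangle|^2\le K\operatorname{Var}_0\langle\hat c,e\rangle\sum\frac{(P_+-P_-)^2}{P_0}\lesssim a^2\frac K{K_0}\exp\Big\{-(1-o(1))\frac{d^2}n\Big\}=o(a^2).
$$

The targets $\langle c_\pm,e\rangle$ differ by $2a$. One of the two squared biases is thus at least $(1-o(1))a^2$. Since $a^2\ge(1-O(\varepsilon))Qd^{-2s}$, letting $\varepsilon\to0$ concludes. $\blacksquare$

### Proof of Proposition 2

Fix small numbers $0<\eta<\beta$, and in this proof write $K=\lceil n^{\kappa'}\rceil$. The constants in exponents $O(\eta)$ and $O(1)$ depend only on $p$. A quantity is *negligible* if it is smaller than every power of $n$. All statistics below are bounded by a power of $n$, so events of negligible probability can be ignored.

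**Step 1: windows.** Put $J=\lfloor n^{1/2+\eta}\rfloor$, $\ t_i=\sin^2(\pi i/2J)$ and $I_i=(t_{i-1},t_i]$ for $1\le i\le J$. With $\bar\imath=\min(i,J+1-i)$,

$$
|I_i|\asymp\bar\imath/J^2\asymp\varphi/J+J^{-2}\quad\text{on }I_i.\tag{9}
$$

Each $I_i$ with $\bar\imath\le n^{4\eta}$ forms a *short window*. Group the other intervals into *long windows*, each made of $\asymp\bar\imath\,n^{-3\eta}$ consecutive intervals. There are $\lesssim n^{4\eta}$ windows.

For a given window, let $t$ be its left endpoint, $\lambda$ its length and $\delta$ the length of its first interval. Put $\Delta=n^{3\eta}\delta$. By (9), we always have $n\Delta\gtrsim n^\eta$ and $n\Delta^2\gtrsim n^{4\eta}\varphi(t)^2$. In a long window,

$$
n\delta\gtrsim n^{2\eta},\qquad\lambda\asymp n^{1-\eta}\delta^2,\qquad\lambda+\Delta\lesssim n^{-\eta}\varphi(t)^2.\tag{10}
$$

**Step 2: anchors and cells.** Split each sample into $4p+2$ folds of size $m\asymp n$. An *anchor* for a window is the $r$th order statistic of one coordinate in one fold, where $r$ is drawn uniformly from the set $\mathcal J$ of ranks with $|r/m-t|\le\Delta$.

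Call an anchor *good* if it is within $2\Delta$ of $t$. By Bernstein's inequality, this fails with negligible probability. The density of the anchor at $x$ is

$$
\frac m{|\mathcal J|}\,\mathbb P\{1+\operatorname{Bin}(m-1,x)\in\mathcal J\},
$$

which is $\gtrsim1/\Delta$ on the first interval of the window.

We define random cells $B_i$ and an unobserved event $\mathcal E$.

- In a short window $I_i$, take anchors $z,z'$ from two folds and put $B_i=(z,z']$, which is empty if $z\ge z'$. The event $\mathcal E$ is that $z$ lies in the first third of $I_i$ and $z'$ in the last third.
- In a long window, take one anchor $z$ and a separate reference fold. Let $R_z(u)$ count the reference points in $(z,u]$, and put
$$
B_i=\{u>z:\ m(t_{i-1}-t)\le R_z(u)<m(t_i-t)\}.
$$
The event $\mathcal E$ is that $z$ lies in the first interval of the window.

In both cases $\mathbb P(\mathcal E)\gtrsim n^{-6\eta}$. In a long window with a good anchor, (10) and Bernstein's inequality show that the endpoints of $B_i$ are within $n^{-\eta/4}\delta$ of those of $I_i+z-t$, except with negligible probability.

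**Step 3: local averages determine $c$.** The function $\pi_i(u)=\mathbb P(u\in B_i\mid\mathcal E)$ is known, because the margins are uniform. Let $I_i^*$ be $I_i$ in a short window and the $2\delta$-neighbourhood of $I_i$ in a long one. Then $\pi_i$ has integral $\asymp|I_i|$ on $I_i^*$ and is negligible outside it. Normalize its restriction to $I_i^*$ to a probability density $\nu_i\lesssim1/|I_i|$.

Put $\Lambda_1g=\sum_i\langle g,\nu_i\rangle1_{I_i}$. The intervals $I_i^*$ have bounded overlap, so $\|\Lambda_1\|\lesssim1$. For a polynomial $g$ of degree $d\le J$, (9), (L2) and (L3) give

$$
\|g-\Lambda_1g\|^2\lesssim\sum_i|I_i|^2\int_{I_i^*}g'^2\lesssim J^{-2}\|\varphi g'\|^2+J^{-4}\|g'\|^2\lesssim(d/J)^2\|g\|^2.
$$

On polynomials of degree at most $J/A$, with $A$ large, $\Lambda_1$ thus has a left inverse $\Gamma_1$ of norm at most $2$. Extend $\Gamma_1$ by zero on the orthogonal complement of its domain. The $p$-fold tensor powers $\Lambda$ and $\Gamma$ are bounded, and $\Gamma\Lambda$ fixes $\Pi_{J/A}c$. Hence

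$$
\|c-\Gamma\Lambda c\|^2\lesssim J^{-2s}.\tag{11}
$$

**Step 4: two statistics with the same anchors.** Fix a *block*, that is, a product of $p$ windows. It contains $D\le J^p$ boxes $I_{\mathbf i}=\prod_lI_{i_l}$, each of volume $\asymp v=\prod_l\delta_l$. We have $Dv\lesssim1$ and $D/v\lesssim J^{2p}$. Use distinct folds for all anchors and reference sets. Let $\mathbf z$ collect the anchors, and let $\mathcal E$ now be the intersection of the $p$ events.

Define $S\in\mathbb R^D$ by letting $\sqrt v\,S_{\mathbf i}$ be the fraction of a further fold that falls in $B_{\mathbf i}=\prod_lB_{i_l}$. Define $S'$ with the same anchors, but with new reference folds and a new data fold. Both are computable from the ranks. Given $\mathbf z$, they are independent with a common mean $T_{\mathbf z}c$, where $T_{\mathbf z}$ is a linear operator. We claim that, for good anchors,

$$
\|T_{\mathbf z}\|\le n^{O(\eta)},\qquad\|\operatorname{Cov}(S\mid\mathbf z)\|_{\rm op}\le\sigma^2:=n^{-1+O(\eta)}.\tag{12}
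$$

For a unit vector $x$, $\langle x,S\rangle$ is the empirical mean of $Y=v^{-1/2}\sum x_{\mathbf i}1_{B_{\mathbf i}}$. The cells are disjoint, so $\mathbb E(\|Y\|^2\mid\mathbf z)\lesssim n^{3p\eta}$. This bounds $T_{\mathbf z}$ and the variance due to the data fold.

By Efron–Stein, it remains to bound the variance of $\langle Y,c\rangle$ due to one reference fold. Rotate that coordinate modulo one so that the anchor is at $0$. The reference points remain iid uniform. Except with negligible probability, $Y$ vanishes beyond $2\lambda$ in this coordinate. We can therefore replace $c$ by $g(u,\cdot)=c(z+u\wedge2\lambda,\cdot)$. By (10), $\varphi(u)\le\varphi(z+u)$ on $[0,2\lambda]$, so $\|\varphi\,\partial g\|^2\le2Q$. Lemma 1 proves (12).

Except with negligible probability, each cell contains at most $n^{O(\eta)}(mv+1)$ points of the data fold. Then

$$
\|S\|^2\le n^{O(\eta)}\Big(Dv+\frac D{m^2v}\Big)\le n^{p-2+O(\eta)}.\tag{13}
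$$

**Step 5: the conditional means lie near a small subspace.** We show that there is $V\subset\mathbb R^D$, depending on $c$, such that for all good $\mathbf z$,

$$
\dim V\le r:=\lfloor n^{17p\beta}\rfloor,\qquad\operatorname{dist}(T_{\mathbf z}c,V)^2\le\xi^2:=n^{-s-2s\beta+O(\eta)}.\tag{14}
$$

Put $J'=n^{1/2+\beta}$ and $P=\Pi_{J'}c$. By (12), it suffices to approximate $T_{\mathbf z}P$. This vector is zero if $z\ge z'$ in some short window. Otherwise it equals, up to a negligible error, a vector-valued polynomial $\Psi(\mathbf z)$. Indeed, in a short window we integrate $P$ from $z$ to $z'$. In a long window we integrate $P(z+u,\cdot)$ over $u\in[0,2\lambda]$, against a binomial probability that does not depend on $z$.

At all points involved, $\varphi/J'+J'^{-2}\gtrsim\delta n^{-4\beta}$. For long windows this follows from (9) and (10). For short windows it follows from $\delta\lesssim n^{-1+2\eta}$. Also $\|P\|_\infty\le n^{O(1)}$. By (L3), a derivative of $\Psi$ of fixed order is $\lesssim n^{O(1)}$ times one factor $n^{4\beta}/\delta$ per differentiation.

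Cut the range of each of the at most $2p$ anchors into $\lesssim n^{8\beta}$ pieces of length at most $\delta n^{-5\beta}$. On each product of pieces, the Taylor polynomial of degree $q-1$ has error $\lesssim n^{O(1)-q\beta}$. Fix $q$ so that this is at most $n^{-s}$. The coefficients of all these Taylor polynomials span a space $V$ that satisfies (14).

**Step 6: estimating the subspace.** Let $\hat V$ be spanned by eigenvectors for the $r$ largest eigenvalues of

$$
\hat\Sigma=\frac1{2K}\sum_{g=1}^K\big(S_gS_g'^\top+S_g'S_g^\top\big).
$$

If $r\ge D$, take $\hat V=\mathbb R^D$, and this step is not needed.

Condition on all the anchors, assumed good. Let $G$, $E$ and $E'$ be the matrices with columns $T_{\mathbf z_g}c$, $\ S_g-T_{\mathbf z_g}c$ and $S_g'-T_{\mathbf z_g}c$, each divided by $\sqrt K$. Write $G=G_0+G_1$ by projecting the columns onto $V$ and $V^\perp$. Let $W$ be the projector onto the row space of $G_0$, and put $F=E+E'$. For every unit vector $x$,

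$$
x^\top\hat\Sigma x=\|G^\top x\|^2+\langle G_0^\top x,WF^\top x\rangle+x^\top G_1F^\top x+x^\top EE'^\top x.
$$

Since $\|G_0^\top x\|\le\|G^\top x\|+\xi$, it follows that

$$
\big|x^\top\hat\Sigma x-\|G^\top x\|^2\big|\le\tfrac12\|G^\top x\|^2+Z,\tag{15}
$$

where, with $\|\cdot\|_{\rm F}$ the Frobenius norm,

$$
Z=\xi^2+\|FW\|_{\rm F}^2+\|FG_1^\top\|_{\rm F}+\|EE'^\top\|_{\rm op}.
$$

The columns of $F$ are independent and centred. So (12) gives $\mathbb E\|FW\|_{\rm F}^2\le2rD\sigma^2/K$ and $\mathbb E\|FG_1^\top\|_{\rm F}^2\le2D\sigma^2\xi^2/K$. For $EE'^\top$, apply (3) with $\nu\le D\sigma^4/K$, and bound the maximum by (13). We obtain

$$
\mathbb EZ\le n^{O(\eta)}\Big(n^{-s-2s\beta}+\frac{n^{17p\beta+p/2-1}}K+\frac{n^{p/4-1}}{\sqrt K}+\frac{n^{p-2}}K\Big).\tag{16}
$$

Applying (15) to $x\perp V$, the Courant–Fischer theorem shows that the $(r+1)$th eigenvalue of $\hat\Sigma$ is at most $3Z$. Applying (15) again gives $\|G^\top x\|^2\le8Z$ for every unit $x\perp\hat V$.

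The vector $K^{-1}\sum_g1_{\mathcal E_g}T_{\mathbf z_g}c$ is $G$ times a vector of norm at most one. Its squared distance from $\hat V$ is therefore at most $8Z$. Unconditionally, it has mean $\theta=\mathbb E[1_{\mathcal E}T_{\mathbf z}c]$ and total variance at most $n^{O(\eta)}/K$. Hence $\mathbb E\operatorname{dist}(\theta,\hat V)^2$ also satisfies the bound (16).

**Step 7: assembling the blocks.** By independence of the folds,

$$
\theta_{\mathbf i}=\mathbb P(\mathcal E)\,v^{-1/2}\Big\langle c,\prod_l\pi_{i_l}\Big\rangle.
$$

The coordinate of $\Lambda c$ on the unit vector $|I_{\mathbf i}|^{-1/2}1_{I_{\mathbf i}}$ is thus $\omega_{\mathbf i}\theta_{\mathbf i}$, up to a negligible error. The weights $\omega_{\mathbf i}$ are known and are $\lesssim n^{6p\eta}$.

Multiply $\hat V$ coordinatewise by these weights, take the direct sum over the $\lesssim n^{4p\eta}$ blocks, and let $\mathcal S$ be its image under $\Gamma$. Then $\dim\mathcal S\le n^{22p\beta}$. By (11), $\mathbb E\operatorname{dist}(c,\mathcal S)^2$ is bounded by a multiple of $n^{-s-2s\eta}$ plus an expression of the form (16).

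The conditions $\kappa'>2s-2+p/2$ and $s>p/2\ge1$ imply that

$$
p/2-1-\kappa',\qquad p/4-1-\kappa'/2,\qquad p-2-\kappa'
$$

are all smaller than $-s$. Choose $\beta<\gamma/(22p)$ small enough, and then $\eta$ much smaller than $\beta$. Every exponent is then strictly below $-s$. $\blacksquare$

### Proof of Theorem 3

Suppose $\kappa_0<\kappa<\kappa_1$. The upper bound follows from Theorem 2. For the lower bound, use (4) with $\varrho=1$, $\ q>\kappa$ and $d^2=(1+\varepsilon)n\log(K/K_0)$. Then

$$
\omega\lesssim(K/K_0)^{-\varepsilon}+Kn^{-\kappa_1}+Kn^{-q}\to0,
$$

and we let $\varepsilon\to0$.

Suppose $\kappa>\kappa_1$, and put $X=K/n^{s-1}$. Then $X\ge n$ for large $n$. Take $k^2=(1+\varepsilon)n\log X$ in Lemma 4. By (B), $k=o(n)$, so

$$
K\sum\frac{(P_+-P_-)^2}{P_+}\lesssim X^{1-(1+\varepsilon)(1-o(1))}\to0.\tag{17}
$$

Inequality (7) gives the lower bound as $\varepsilon\to0$.

If $\kappa=\infty$, then $\log X\sim\log(K/K_0)$, and Theorem 2 gives the upper bound.

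If $\kappa<\infty$, apply Proposition 2 with $\kappa'\in(\kappa_1,\kappa)$ and $\gamma=\varepsilon/2$. At least $K/2$ samples remain. Compute $\bar T_d$ from them with $d^2=(1-2\varepsilon)n\log X$, and let $\hat c$ be its projection onto $\Pi_d\mathcal S$. Note that $\operatorname{dist}(\Pi_dc,\Pi_d\mathcal S)\le\operatorname{dist}(c,\mathcal S)$. Condition on $\mathcal S$ and apply Proposition 1 to an orthonormal basis of $\Pi_d\mathcal S$. Uniformly on $\Theta$,

$$
\mathbb E\|\hat c-c\|^2\le Qd^{-2s}+n^{-s-\zeta}+A\,n^{\varepsilon/2}\,\frac{X^{1-\varepsilon}}N.
$$

Since $N=n^sX$, the last term is $O(n^{-s-\varepsilon/2})$. The risk is therefore at most $(1+o(1))Qd^{-2s}$. Averaging over the auxiliary randomization does not increase it. Let $\varepsilon\to0$.

The limit of the ratio follows from Theorem 2. $\blacksquare$

### Proof of Corollary 1

For the first statement, use the pair in (17) with its parameter $\varepsilon$ small enough. The joint rank law of any configuration is then within $o(1)$, in total variation, of the null configuration in which every density is $c_+$. For the second statement, use Lemma 4(1) with $k=An$. $\blacksquare$

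## Appendix B: Legendre polynomials

**(L1)** The Bernstein–Durrmeyer operator $\mathcal D_mg=(m+1)\sum_r\langle g,b_{m,r}\rangle b_{m,r}$ is positive and preserves constants. By [3], $\mathcal D_mL_j=\mu_{m,j}L_j$, where $\mu_{m,j}=0$ for $j>m$ and otherwise

$$
\mu_{m,j}=\prod_{i=1}^j\frac{m+1-i}{m+1+i}\le e^{-j(j+1)/(m+1)}.
$$

For $j,k\le m$, it follows that $L^*_{m,j}(r)=(m+1)\langle L_j,b_{m,r}\rangle/\mu_{m,j}$ and

$$
\frac1{m+1}\sum_rL^*_{m,j}(r)L^*_{m,k}(r)=\frac{1_{\{j=k\}}}{\mu_{m,j}}.
$$

**(L2)** The operator $\mathcal Lg=-(\varphi^2g')'$ satisfies $\mathcal LL_j=j(j+1)L_j$, and $\|\varphi g'\|^2=\sum_jj(j+1)\langle g,L_j\rangle^2$. See [16].

**(L3)** If $g$ is a polynomial of degree at most $d$, then $\|g'\|\lesssim d^2\|g\|$ [7]. For fixed $q$, the Bernstein–Markov inequality [4] gives

$$
|g^{(q)}(u)|\lesssim\{\varphi(u)/d+d^{-2}\}^{-q}\|g\|_\infty.
$$

**(L4)** For $j=5,10,15,\dots$, let $\chi_j$ be $\varphi^2L_j$ divided by its norm. By the three-term recurrence, $\varphi^2L_j$ is a combination of $L_{j-2},\dots,L_{j+2}$, and its coefficient on $L_{j+2}$ stays away from zero. Hence the $\chi_j$ are orthonormal and have mean zero. They are uniformly bounded, because $\varphi^{1/2}|L_j|\lesssim1$ [16, Theorem 7.3.3].
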